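# A Counting Proof of Threshold Optimality for Age-Based Scheduling with Multi-Slot Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the single-agent scheduling problem behind the computation and communication co-design framework of Tripathi, Ballotta, Carlone and Modiano. An agent sends updates of fixed length over a reliable channel, and every delivery resets the Age of Information (AoI) to the same minimum value. The agent pays a non-decreasing function of the AoI, plus a price for each slot of transmission. The main theorem of that work gives a condition under which an AoI threshold is optimal, and states that never transmitting is optimal when the condition has no solution. We prove it without dynamic programming or renewal theory, from one observation: a schedule with $m$ deliveries visits each age at most $m+1$ times. The proof also covers thresholds below the minimum age, for which the stated cost formula must be evaluated at the minimum age. Indexability and the Whittle index follow in a few lines.

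**Index Terms**—Age of Information; wireless scheduling; threshold policies; Whittle index.

## I. Introduction

Sensor networks and robot teams often report to a base station over a shared channel. An agent that processes its data for longer produces better updates, but they arrive later. Tripathi, Ballotta, Carlone and Modiano [1] optimize processing and scheduling together. They put a price on the channel, which splits the design into one problem per agent. Their main result [1, Theorem 1] solves this problem for a fixed processing time, and both of their algorithms are built on it.

The proof in [1] takes more than thirty displayed equations. It sets up a Markov decision process with a two-dimensional state, computes the differential cost-to-go of a threshold policy, and checks the Bellman equation at every age. A second cost-to-go function handles the case where the agent should never transmit. In this work, we replace all of these steps with a single counting inequality.

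**Related Work.** Tripathi and Modiano [2] solved the case of one-slot updates by dynamic programming, and Klügel et al. [3] established threshold optimality for a link with packet loss. Related models have been treated through semi-Markov decision processes [4], discounted approximations followed by a renewal computation [5], and partial conservation laws [6]. Sun and Cyr [7] allow random service times and extend Dinkelbach's method [8], for policies whose inter-sampling times are regenerative.

The closest elementary approach is the marginal cost analysis of replacement theory [9]–[11]. There, one minimizes the ratio of cost to length over a single cycle, allowing for a cycle that never ends. That repeating one cycle is optimal among all policies is a separate step [12].

We borrow three ideas. Subtracting a candidate average cost and keeping the terms of one sign comes from [7], [8], [10]. Bounding a policy through how often it visits each state comes from the linear programming approach to sequential decisions [13], used for recharging bandits in [14]. Locating the threshold where a monotone function crosses the price of an update is done in [1], whose auxiliary function $V(h)$ equals $D(J(h+r-1))$ in our notation.

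**Contributions.** We give a self-contained proof of [1, Theorem 1] in the model of that paper: a reliable channel, a fixed update length, a fixed reset age, and any non-decreasing cost (Sections II–III). Our lower bound holds for every schedule over every finite horizon. As a result, the proof needs no value function, no reduction to stationary or periodic policies, and no minimization of a ratio. The same bound settles the never-transmit case, with no convergence argument. We also make explicit the range of thresholds for which each claim of the theorem holds (Remark 1). Finally, we recover indexability and the Whittle index (Section IV).

## II. Problem Formulation

We consider one agent in slotted time $t=1,2,\dots$, with a fixed processing time. We write $J(h)$, $r$ and $\Delta$ for the quantities $J_i(\tau_i,h)$, $r_i(\tau_i)$ and $\Delta_i$ of [1]. Both $r\ge1$ and $\Delta$ are integers. As in [1], the buffer waiting time is taken to be constant and is included in $\Delta$.

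An idle agent may start a transmission, which then occupies $r$ consecutive slots. We set $u(t)=1$ in those slots and $u(t)=0$ in all others. The AoI evolves as

$$
A(t+1)=\begin{cases}\Delta, & \text{if a transmission ends in slot } t,\\ A(t)+1, & \text{otherwise.}\end{cases}\tag{1}
$$

The agent starts idle, at any integer age $A(1)\ge\Delta$. Starting idle loses no generality, since a transmission already under way ends within $r$ slots under every policy.

**Assumption 1** (Monotone Cost). The function $J:\{\Delta,\Delta+1,\dots\}\to\mathbb R$ is non-decreasing.

> **Problem 1** (Decoupled Problem). Given a price $C\ge0$, find a causal policy $\pi$, possibly randomized and history-dependent, that minimizes the average cost
> $$
> \bar J_C(\pi)\triangleq\limsup_{T\to\infty}\ \mathbb E_\pi\left[\frac1T\sum_{t=1}^T\Big(J(A(t))+Cu(t)\Big)\right].
> $$

## III. Solving the Decoupled Problem

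The *threshold policy* $\pi_H$ starts a transmission exactly when the agent is idle and $A(t)\ge H$. For an integer $H>\Delta-r$, let $\widetilde H\triangleq H+r$ and

$$
J^W(H)\triangleq\frac{\sum_{h=\Delta}^{\widetilde H-1}J(h)+Cr}{\widetilde H-\Delta}.\tag{2}
$$

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold. If an integer $H>\Delta-r$ satisfies*

$$
J(\widetilde H-1)\le J^W(H)\le J(\widetilde H),\tag{3}
$$

*then $\pi_H$ is optimal for Problem 1. If no such integer exists, then never transmitting is optimal. For every $H\ge\Delta$, the average cost of $\pi_H$ is $J^W(H)$. For $H<\Delta$, the policy $\pi_H$ coincides with $\pi_\Delta$, which transmits in every slot.*

*Proof:* The proof is in Appendix A. ∎

To see why the theorem holds, fix a target cost $\lambda$ per slot. The agent gains on this target only at ages $h$ with $J(h)<\lambda$, and each delivery buys at most one more visit to each such age. If these gains add up to no more than the price $Cr$ of a delivery, the target cannot be beaten in the long run. Condition (3) says that, for $\lambda=J^W(H)$, they add up to exactly $Cr$.

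**Remark 1** (Range of the threshold). The statement in [1] does not specify the range of $H$. We use $H>\Delta-r$, as the appendix of [1] does. The values below $\Delta$ cannot be left out. For example, take $\Delta=3$, $r=2$, $J(h)=h$ and $C=1/4$. Then

$$J^W(H)=\frac{H+4}{2}+\frac{1}{2(H-1)},$$

so the only solution of (3) is $H=2$, while never transmitting has infinite cost. The cost of $\pi_2=\pi_3$ is $J^W(3)=15/4$, whereas $J^W(2)=7/2$. Thus the description of $J^W(H)$ in [1] as the cost of $\pi_H$ needs the restriction $H\ge\Delta$. The two optimality claims hold unchanged.

## IV. Whittle-Index Scheduling

The multi-agent scheduler of [1] ranks agents by their Whittle index [15]. For $H\ge\Delta-r$, the expression given in [1] is

$$
W(H)\triangleq\frac{(\widetilde H-\Delta)J(\widetilde H)-\sum_{h=\Delta}^{\widetilde H-1}J(h)}{r}.\tag{4}
$$

Its use rests on *indexability*: the set of ages at which the optimal policy starts a transmission should shrink as the price grows.

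**Corollary 1.** *Under Assumption 1, it is optimal for an idle agent to start a transmission exactly at the ages in $\{h\ge\Delta: W(h)\ge C\}$. This set decreases from all ages to the empty set as $C$ grows from $0$ to $\infty$. For $H\ge\Delta$ and $C=W(H)$, both $\pi_H$ and $\pi_{H+1}$ are optimal.*

*Proof:* The proof is in Appendix B. ∎

## V. Conclusion

We derived the threshold theorem of [1], and the index that follows from it, by counting how often a schedule can visit each age. A natural next question is whether a refined count gives equally short proofs for lossy channels or random transmission times.

## Appendix

### A. Proof of Theorem 1

For real $\lambda$, define the non-decreasing function

$$
D(\lambda)\triangleq\sum_{h\ge\Delta}\max\{\lambda-J(h),\,0\}\in[0,\infty].
$$

**Lemma 1.** *If $D(\lambda)\le Cr$, then every policy has average cost at least $\lambda$.*

*Proof:* Fix a sample path, and let $m$ be the number of transmissions that end in slots $1,\dots,T$. The AoI increases strictly between deliveries, so each age occurs at most $m+1$ times in these slots. Hence

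$$
\sum_{t=1}^T\big(\lambda-J(A(t))\big)\le(m+1)D(\lambda)\le(m+1)Cr\le Cr+C\sum_{t=1}^Tu(t).
$$

The total cost is therefore at least $\lambda T-Cr$. Take expectations, divide by $T$, and let $T\to\infty$. ∎

If $H>\Delta-r$ and $J(\widetilde H-1)\le\lambda\le J(\widetilde H)$, monotonicity of $J$ and (2) give

$$
D(\lambda)=\sum_{h=\Delta}^{\widetilde H-1}\big(\lambda-J(h)\big)=Cr+(\widetilde H-\Delta)\big(\lambda-J^W(H)\big).\tag{5}
$$

**Part 1: thresholds $H\ge\Delta$.** After its first delivery, $\pi_H$ cycles through the ages $\Delta,\dots,\widetilde H-1$ and transmits for $r$ slots per cycle. Its average cost is thus $J^W(H)$. If $H$ satisfies (3), then (5) gives $D(J^W(H))=Cr$, so $\pi_H$ is optimal by Lemma 1.

**Part 2: no solution of (3).** Suppose that $D(J(k))>Cr$ for some age $k$, and take the least such $k$. Since $D(J(\Delta))=0$, we have $k>\Delta$. Put $H=k-r$. Applying (5) at $\lambda=J(k-1)$ and at $\lambda=J(k)$ gives $J(k-1)\le J^W(H)<J(k)$. So $H$ solves (3), a contradiction.

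Hence $D(J(k))\le Cr$ for all $k\ge\Delta$. By Lemma 1, every policy costs at least $\sup_kJ(k)$. Never transmitting costs at most this much, so it is optimal.

**Part 3: thresholds $\Delta-r<H<\Delta$.** The AoI is never below $\Delta$, so $\pi_H=\pi_\Delta$ transmits in every slot. Suppose that $H$ satisfies (3), and set $C'\triangleq D(J(\Delta+r))/r$. Since $J^W(H)\le J(\Delta+r)$, we have $Cr=D(J^W(H))\le C'r$.

Apply (5) with price $C'$, threshold $\Delta$ and $\lambda=J(\Delta+r)$. It shows that $J^W(\Delta)=J(\Delta+r)$ at this price. So $\Delta$ satisfies (3) at price $C'$, and $\pi_\Delta$ is optimal at that price by Part 1. Lowering the price to $C$ reduces the average cost of $\pi_\Delta$ by exactly $C'-C$, and that of any other policy by at most $C'-C$. Thus $\pi_\Delta$ remains optimal. ∎

### B. Proof of Corollary 1

By (4), $W(H)=D(J(\widetilde H))/r$. So $W$ is finite and non-decreasing, with $W(\Delta-r)=0$. Evaluating (5) at $\lambda=J(\widetilde H-1)$ and at $\lambda=J(\widetilde H)$ shows that (3) is equivalent to

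$$
W(H-1)\le C\le W(H).\tag{6}
$$

If some $H>\Delta-r$ has $W(H)\ge C$, then the least such $H$ satisfies (6), and $\pi_H$ is the policy in the corollary. Otherwise (6) has no solution, and the policy in the corollary never transmits. In both cases it is optimal by Theorem 1.

The set $\{h\ge\Delta:W(h)\ge C\}$ shrinks as $C$ grows. It contains every age at $C=0$, and it loses each age $h$ once $C>W(h)$. Finally, at $C=W(H)$ both $H$ and $H+1$ satisfy (6), so both threshold policies are optimal. ∎
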